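\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{defn}{Definition}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof for Random Matching with Minimums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider random assignment when agents have unit demand and strict preferences, and objects have feasible integer minimums and capacities. In this setting the minimums probabilistic serial (MPS) mechanism is SD efficient, anonymous, envy free, and weak strategyproof \citep{Bojko20,ST26}. We give a short proof of this theorem. The hard part, weak strategyproofness, follows from one submodular inequality, applied to the set of objects whose closing a misreport delays first. The proof never asks whether an object closed because of a capacity or because of the minimums. It also gives the stronger, lexicographic versions of efficiency and weak strategyproofness.
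\end{abstract}

\section{Introduction}

Classical Athens distributed jurors among its courts by lot, and each court needed a panel of a prescribed size. A university that draws lots for seminars or thesis projects has a similar problem. No seminar may be overfilled, and each must enroll enough students to run.

When there are only capacities, a standard solution is the probabilistic serial (PS) mechanism of \citet{BM01}. All agents simultaneously ``eat'' probability shares of the best object still available. Minimums call for one more rule: once the remaining time is just enough to fill the unmet minimums, only objects below their minimums stay open. \citet{ST26} (henceforth ST26) call the result the \emph{minimums probabilistic serial} (MPS) mechanism. Their main result, Theorem 1, says that with unit demand, strict preferences, and feasible integer quotas, MPS is SD efficient, anonymous, envy free, and weak strategyproof. This paper gives a simpler proof of that theorem.

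The difficulty lies in incentives. The usual argument for PS rests on two facts about an object that runs out early. A misreport cannot enlarge its supply, and that supply is at least one unit, so the misreporter has a competitor for it. With minimums, both facts fail. ST26 respond by tracking the time at which the minimums begin to bind, under the truth and under the misreport. They prove three comparison lemmas, and then split into three cases according to whether the misreporter's favorite object closes before, after, or at that time. The last case divides further, and the argument is repeated down the preference list.

Our observation is that both facts hold for a suitable \emph{set} of objects. Take two runs of MPS and any moment. Let $L$ consist of the objects then closed in the first run but open in the second. If $L$ is nonempty, the first run hands out at least one unit of $L$, and at least as much of $L$ as the second run does (Lemma~\ref{lem:supply}). A profitable misreport would contradict this at the first moment when $L$ is nonempty. The time at which the minimums bind plays no role, and there is no induction along the preference list. We also prove efficiency directly, whereas ST26 obtain it from the general theory of \citet{Balbuzanov22} and a circulation argument. The only result we import is the standard one that turns a matrix of probabilities into a lottery.

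\citet{Bojko20} defined the same unit demand mechanism earlier, as PS under lower quotas, and established the same properties. He also showed that efficiency, envy freeness, and weak strategyproofness become incompatible if quotas may be fractional. \citet{ASS20} study an eating mechanism under more general distributional constraints.

In technique, the closest work is \citet{SV15}, who prove lexicographic efficiency and strategyproofness with capacities only. Looking at the earliest delayed object, and finding a competitor for the misreporter, are ideas from their proof and from \citet{BM01}; ST26 use both as well. Our efficiency argument adapts that of \citet{SV15}, and our envy argument is that of \citet{BM01}. What we add is Lemma~\ref{lem:supply} and the direct route from it to incentives. That route starts from the best object at which the two outcomes differ, so the form of the misreport never needs to be examined.

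The other ingredients are familiar. The facts about tight sets go back to \citet{Edmonds70}. \citet{FSZ18,FSZ19} extend PS to submodular supply constraints, and we claim no novelty for that viewpoint.\footnote{As we recall, \citet{FSZ19} also prove weak strategyproofness for unit demands and matroid supplies. Our detailed comparison is with the incentive proofs of ST26 and \citet{SV15}. We have not made a line-by-line comparison with those of \citet{Bojko20} or \citet{FSZ19}.} Describing PS through closing times is also standard; see, for example, \citet{CK10}.

\section{Model}
\label{sec:model}

There are agents $N=\{1,\ldots,n\}$ and a finite set of objects $O$. Agent $i$ needs one object and ranks $O$ by a strict order $\succ_i$. For a vector $x\in\mathbb{R}^O$ and $S\subseteq O$, write $x(S)=\sum_{j\in S}x_j$. Object $j$ has an integer minimum $m_j$ and an integer capacity $c_j$. We assume these quotas are feasible:
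\[
0\le m_j\le c_j\quad\forall j\in O,\qquad\qquad m(O)\le n\le c(O).
\]
For a matrix $\mu\in\mathbb{R}_+^{N\times O}$, let $\mu_i$ be agent $i$'s row. Write $\mu(S)=\sum_i\mu_i(S)$ for the total amount of $S$ handed out, and $\mu(j)$ for $\mu(\{j\})$.

An \textbf{allowable deterministic allocation} is a zero-one matrix in which each row sums to one and column $j$ has sum between $m_j$ and $c_j$. A convex combination of such matrices is an \textbf{implementable} random allocation. The following form of the Birkhoff--von Neumann theorem is a special case of Theorem 1 in \citet{BCKM13}.

\begin{prop}[\citealp{BCKM13}]
\label{prop:implement}
A matrix $\mu\in\mathbb{R}_+^{N\times O}$ is implementable if and only if $\mu_i(O)=1$ for every agent $i$ and $m_j\le\mu(j)\le c_j$ for every object $j$.
\end{prop}

An \textbf{upper set} of agent $i$ is a set of the form $\{j:j\succeq_i a\}$. For lotteries $x,y$ over $O$, write $x\ge_i^{FOSD}y$ if $x(U)\ge y(U)$ for every upper set $U$ of $i$. A \textbf{mechanism} $f$ maps preference profiles to implementable random allocations. It is
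\begin{itemize}
\item \textbf{SD efficient} if no implementable $\nu\ne f(\succ)$ has $\nu_i\ge_i^{FOSD}f_i(\succ)$ for all $i$;
\item \textbf{anonymous} if permuting the agents' reports permutes the rows of $f(\succ)$ accordingly;
\item \textbf{envy free} if $f_i(\succ)\ge_i^{FOSD}f_h(\succ)$ for all agents $i,h$;
\item \textbf{weak strategyproof} if no agent $i$ has a report $\succ_i'$ for which $x=f_i(\succ_i',\succ_{-i})$ satisfies $x\ge_i^{FOSD}f_i(\succ)$ and $x\ne f_i(\succ)$.
\end{itemize}
Each condition is required at every profile $\succ$.

It is convenient to work with the \textbf{lexicographic} order. Write $x>_i^{lex}y$ if $x\ne y$ and $x_a>y_a$ at the $\succ_i$-best object $a$ where they differ. Write $x\ge_i^{lex}y$ to allow $x=y$. Considering the upper set that ends at $a$ shows that
\begin{equation}
x\ge_i^{FOSD}y\quad\Longrightarrow\quad x\ge_i^{lex}y.\label{eq:sdlex}
\end{equation}

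\section{Paths to implementable random allocations}

An eating process builds an allocation gradually from zero. ST26 keep the partial allocation $\mu\ge0$ within the following system:\footnote{They list (Min) only for sets $S$ containing every object with $m_j=0$. Adding those objects to $S$ preserves the right side and cannot lower the left. So our extra inequalities are implied by theirs, and an object that appears in a binding extra inequality also appears in a binding one of theirs.}
\begin{align}
\mu_i(O)&\le1&&\forall i\in N,\tag{Demand}\\
\mu(j)&\le c_j&&\forall j\in O,\tag{Cap}\\
\mu(S)&\le n-m(O\setminus S)&&\forall S\subseteq O.\tag{Min}
\end{align}
Condition (Min) reserves enough probability for the minimums outside $S$.

We merge the last two families. Define the nonnegative integer
\[
r(S)=\min\{c(S),\ n-m(O\setminus S)\},
\]
so that $r(\emptyset)=0$ and $r(O)=n$. Then (Cap) and (Min) together are equivalent to
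\begin{equation}
\mu(S)\le r(S)\qquad\forall S\subseteq O.\label{eq:rank}
\end{equation}
Every implementable $\mu$ satisfies \eqref{eq:rank}, since it respects the capacities and has $\mu(S)=n-\mu(O\setminus S)\le n-m(O\setminus S)$.

Given $\mu\ge0$ satisfying \eqref{eq:rank}, call $S$ \textbf{tight} if $\mu(S)=r(S)$. This means that (Min) binds for $S$ or (Cap) binds for every member of $S$. Hence an object appears in a binding (Cap) or (Min) inequality exactly when it belongs to a tight set.

\begin{prop}
\label{prop:submod}
The function $r$ is submodular: for all $S,T\subseteq O$,
\[
r(S)+r(T)\ge r(S\cup T)+r(S\cap T).
\]
Consequently, at any $\mu\ge0$ satisfying \eqref{eq:rank}, a union of tight sets is tight.
\end{prop}
\begin{proof}
Appendix~\ref{app:props}.
\end{proof}

\section{Minimums probabilistic serial mechanism}

\begin{defn}[ST26]
\textbf{Minimums probabilistic serial (MPS) mechanism.} Start from $\mu^0=0$. An object is \textbf{closed} at time $t$ if it appears in an inequality among (Demand), (Cap), and (Min) that binds at $\mu^t$, and \textbf{open} otherwise. At each $t\in[0,1)$, every agent increases, at rate one, her share of the open object she reports as best. The output is $\mu=\mu^1$.
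\end{defn}

Condition (Demand) binds only at $t=1$, when $O$ is tight anyway. So the closed objects are always the members of tight sets. The next proposition records all that we need about the process.

\begin{prop}
\label{prop:times}
MPS is well defined and its output $\mu$ is implementable. Each object $j$ has a closing time $t_j\in[0,1]$ and is open exactly on $[0,t_j)$. Put $t_U=\max_{j\in U}t_j$, with $t_\emptyset=0$. Then, with preferences as reported:
\begin{enumerate}
\item[(a)] For $\theta\in[0,1]$, the set $C_\theta=\{j:t_j\le\theta\}$ is the largest tight set at $\mu^\theta$, and $\mu(C_\theta)=r(C_\theta)$.
\item[(b)] $\mu_{ij}=\max\{0,\ t_j-t_B\}$, where $B=\{k:k\succ_i j\}$.
\item[(c)] $\mu_i(U)\le t_U$ for every $U\subseteq O$, with equality if $U$ is an upper set of $i$.
\end{enumerate}
\end{prop}
\begin{proof}
Appendix~\ref{app:props}.
\end{proof}

\begin{thm}
\label{thm:main}
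With unit demand, strict preferences, and feasible integer minimums and capacities, MPS is SD efficient, anonymous, envy free, and weak strategyproof. Moreover, the first and last properties hold with $\ge_i^{lex}$ in place of $\ge_i^{FOSD}$.
\end{thm}
\begin{proof}
Anonymity holds because the definition treats all agents symmetrically. Appendix~\ref{app:eff} proves envy freeness and efficiency, and Appendix~\ref{app:sp} proves weak strategyproofness.
\end{proof}

The idea behind weak strategyproofness is as follows. A profitable misreport must delay the closing of some object. Among the delayed objects, let $L$ be those that close first under the truth. Each truthful agent who was eating from $L$ now starts no later and finishes later, so she gets more. The misreporter gets no less of $L$, or the misreport would not be profitable. Thus more of $L$ is handed out, provided that some truthful agent was eating from it. Lemma~\ref{lem:supply} says that there is such an agent, and that the amount of $L$ cannot grow.

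The following example shows why $L$ is treated as a whole.

\begin{example}
Take two agents and objects $a,b,z$, each with capacity one. Let $m_z=1$ and $m_a=m_b=0$. Preferences are $a\succ_1z\succ_1b$ and $b\succ_2z\succ_2a$. The set $\{a,b\}$ becomes tight at time $1/2$, after which both agents eat $z$. If agent 1 instead reports $z$ first, nothing closes before time 1. The two outcomes are
\[
\begin{array}{c|ccc}
\mu&a&b&z\\\hline
1&1/2&0&1/2\\
2&0&1/2&1/2
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
\mu'&a&b&z\\\hline
1&0&0&1\\
2&0&1&0
\end{array}
\]
Both $a$ and $b$ are delayed. Agent 1 has no competitor for $a$, and the amount of $b$ handed out doubles. For the set $L=\{a,b\}$, however, she does have a competitor, and $\mu'(L)=\mu(L)=1$.
\end{example}

\subsection{General demand $d$}

Theorem~\ref{thm:main} concerns unit demand. ST26 also outline a version of MPS in which each agent needs $d$ distinct objects. There an agent may keep eating an object as long as the partial allocation can still be completed to an implementable one. They note that weak strategyproofness is lost, and their Theorem 2 asserts the other three properties. We do not prove that extension, and its envy freeness claim fails for the mechanism as outlined.

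\begin{example}
Take two agents, $d=2$, no minimums, and capacities $c_a=2$ and $c_b=c_z=1$. Let $a\succ_1b\succ_1z$ and $b\succ_2a\succ_2z$. Giving $\{a,z\}$ to agent 1 and $\{a,b\}$ to agent 2 is allowable, so agent 1 eats $a$ and agent 2 eats $b$ throughout $[0,1)$. At time 1, that allocation is the only possible completion. Agent 1 strictly prefers agent 2's bundle.
\end{example}

\section{Conclusion}

With unit demand, strict preferences, and feasible integer quotas, minimums add little to the analysis of probabilistic serial. A misreport can change the supply of a single object. It cannot increase the joint supply of the objects it delays first, and that supply is at least one unit. These two facts give weak strategyproofness, and the remaining properties can be read off the closing times.

\begin{thebibliography}{99}

\bibitem[Ashlagi et~al.(2020)]{ASS20}
Ashlagi, I., Saberi, A., \& Shameli, A. (2020). Assignment mechanisms under distributional constraints. \emph{Operations Research}, 68(2). arXiv:1810.04331.

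\bibitem[Balbuzanov(2022)]{Balbuzanov22}
Balbuzanov, I. (2022). Constrained random matching. \emph{Journal of Economic Theory}, 203, 105472.

\bibitem[Bogomolnaia and Moulin(2001)]{BM01}
Bogomolnaia, A., \& Moulin, H. (2001). A new solution to the random assignment problem. \emph{Journal of Economic Theory}, 100(2), 295--328.

\bibitem[Bojko(2020)]{Bojko20}
Bojko, M. (2020). The probabilistic serial and random priority mechanisms with minimum quotas. arXiv:2012.11028.

\bibitem[Budish et~al.(2013)]{BCKM13}
Budish, E., Che, Y.-K., Kojima, F., \& Milgrom, P. (2013). Designing random allocation mechanisms: Theory and applications. \emph{American Economic Review}, 103(2), 585--623.

\bibitem[Che and Kojima(2010)]{CK10}
Che, Y.-K., \& Kojima, F. (2010). Asymptotic equivalence of probabilistic serial and random priority mechanisms. \emph{Econometrica}, 78(5), 1625--1672.

\bibitem[Edmonds(1970)]{Edmonds70}
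Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications} (pp.~69--87). Gordon and Breach.

\bibitem[Fujishige et~al.(2018)]{FSZ18}
Fujishige, S., Sano, Y., \& Zhan, P. (2018). The random assignment problem with submodular constraints on goods. \emph{ACM Transactions on Economics and Computation}, 6(1).

\bibitem[Fujishige et~al.(2019)]{FSZ19}
Fujishige, S., Sano, Y., \& Zhan, P. (2019). Submodular optimization views on the random assignment problem. \emph{Mathematical Programming}, 178(1--2), 485--501.

\bibitem[Sandholtz and Tai(2026)]{ST26}
Sandholtz, W., \& Tai, A. (2026). Random matching with minimums. arXiv:2605.26367.

\bibitem[Schulman and Vazirani(2015)]{SV15}
Schulman, L.~J., \& Vazirani, V.~V. (2015). Allocation of divisible goods under lexicographic preferences. In \emph{Proceedings of FSTTCS 2015}. arXiv:1206.4366.

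\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proofs of Propositions \ref{prop:submod} and \ref{prop:times}}
\label{app:props}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:submod}}]
Let $w=c-m\ge0$. Then $r(S)=m(S)+\min\{w(S),\,n-m(O)\}$. Adding an object $j\notin S$ therefore raises $r$ by
\[
m_j+\min\big\{w_j,\ \max\{0,\ n-m(O)-w(S)\}\big\},
\]
which is nonincreasing in $S$. Adding the members of $S\setminus T$ one at a time to $S\cap T$ and to $T$ gives $r(S)-r(S\cap T)\ge r(S\cup T)-r(T)$, which is submodularity.

If $S$ and $T$ are tight, then
\[
\mu(S\cup T)=\mu(S)+\mu(T)-\mu(S\cap T)\ge r(S)+r(T)-r(S\cap T)\ge r(S\cup T),
\]
so $S\cup T$ is tight.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:times}}]
Nobody eats from a tight set, so \eqref{eq:rank} is maintained and tight sets stay tight. By Proposition~\ref{prop:submod}, the closed objects at any time form the largest tight set. For $t<1$ this set is not $O$, because $\mu^t(O)=nt<r(O)$. So there is always an open object to eat. Agents switch objects only when a new set becomes tight, which happens finitely often. The process thus reaches $t=1$, when every object is closed. This gives the closing times and (a).

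The output has unit row sums and satisfies (Cap). Condition (Min) for $S=O\setminus\{j\}$ gives $\mu(j)\ge m_j$. By Proposition~\ref{prop:implement}, $\mu$ is implementable.

Agent $i$ eats $j$ exactly when $j$ is open and all of $B$ is closed, that is, when $t_B\le t<t_j$. This gives (b). Nobody eats from $U$ from time $t_U$ on, and if $U$ is an upper set of $i$, she eats from it at all earlier times. This gives (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Envy free and SD efficient}
\label{app:eff}

From here on, (a), (b), and (c) refer to Proposition~\ref{prop:times}.

\begin{proof}[\textbf{Proof that MPS is envy free}]
For any upper set $U$ of agent $i$ and any agent $h$, (c) gives $\mu_i(U)=t_U\ge\mu_h(U)$.
\end{proof}

\begin{proof}[\textbf{Proof that MPS is SD efficient}]
By \eqref{eq:sdlex}, it suffices to rule out an implementable $\nu\ne\mu$ with $\nu_i\ge_i^{lex}\mu_i$ for all $i$. Since both matrices have unit row sums, some pair $(i,j)$ has $\nu_{ij}<\mu_{ij}$. Choose such a pair with $t_j$ smallest.

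As $\nu_i>_i^{lex}\mu_i$, some $k\succ_ij$ has $\nu_{ik}>\mu_{ik}$. As $\mu_{ij}>0$, (b) gives $t_k<t_j$. So on the columns in $C=C_{t_k}$ we have $\nu\ge\mu$ entry by entry, strictly at $(i,k)$. By (a), $\nu(C)>\mu(C)=r(C)$, contradicting \eqref{eq:rank}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Weak strategyproof}
\label{app:sp}

Consider runs of MPS at any two profiles, with the same quotas. Primes refer to the second run.

\begin{lem}
\label{lem:supply}
Let $\theta\in[0,1]$, and suppose $L=\{j:t_j\le\theta<t_j'\}$ is nonempty. Then
\[
\mu(L)\ge\mu'(L)\qquad\text{and}\qquad\mu(L)\ge1.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:supply}]
Write $C=C_\theta$ and $C'=C_\theta'$, so that $L=C\setminus C'$. Let $q=r(C\cup C')-r(C')$. By (a), \eqref{eq:rank}, and submodularity,
\begin{align*}
\mu(L)&=\mu(C)-\mu(C\cap C')\ \ge\ r(C)-r(C\cap C')\ \ge\ q,\\
\mu'(L)&=\mu'(C\cup C')-\mu'(C')\ \le\ q.
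\end{align*}
At time $\theta$ of the second run, $C'$ is tight and the strictly larger set $C\cup C'$ is not, by (a). Hence $r(C')\le(\mu')^\theta(C\cup C')<r(C\cup C')$. So $q$ is a positive integer, and $q\ge1$.
\end{proof}

\begin{proof}[\textbf{Proof that MPS is weak strategyproof}]
Let the first run be truthful, and let one agent, say agent 1, misreport in the second. By \eqref{eq:sdlex}, it suffices to rule out $\mu_1'>_1^{lex}\mu_1$. Suppose this holds. Let $a$ be her best object with $\mu'_{1a}\ne\mu_{1a}$, and let $U=\{j:j\succeq_1a\}$. Then $\mu'_{1j}\ge\mu_{1j}$ for all $j\in U$, strictly at $a$, so (c) gives
\[
t_U=\mu_1(U)<\mu_1'(U)\le t_U'.
\]
Call $j$ \emph{delayed} if $t_j<t_j'$. The display shows that $U$ contains a delayed object. Let $\theta$ be the smallest $t_j$ among all delayed objects. Then $\theta\le t_U<1$, and $L=\{j:t_j\le\theta<t'_j\}$ is nonempty.

Take any $j\in L$ and any agent $i$ with $\mu_{ij}>0$, and let $B=\{k:k\succ_ij\}$. By (b), $t_B<t_j\le\theta$.
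\begin{itemize}
\item Suppose $i=1$. Since $t_B<t_U$, some member of $U$ is not ranked above $j$. So $j\in U$, and $\mu'_{1j}\ge\mu_{1j}$.
\item Suppose $i\ne1$. Since $t_B<\theta$, no member of $B$ is delayed, so $t_B'\le t_B$. Her report is the same in both runs, so (b) gives $\mu'_{ij}\ge t_j'-t_B'>t_j-t_B=\mu_{ij}$.
\end{itemize}
Thus $\mu'\ge\mu$ entry by entry on the columns in $L$. The second, strict case does occur, because $\mu_1(L)\le\theta<1\le\mu(L)$ by (c) and Lemma~\ref{lem:supply}. Therefore $\mu'(L)>\mu(L)$, contradicting Lemma~\ref{lem:supply}.
\end{proof}

\end{document}
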